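# SAMPLING MEAN-FIELD PREDICTORS BEYOND THE NYQUIST RATE: LOWER BOUNDS AND A NEAR-OPTIMAL SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Mean-field predictors* forecast a time series by averaging $N$ diffusions that start from past observations and interact through a trainable function of the time lag. We determine, up to a power of $\log(1/\varepsilon)$, how many observations keep this forecast $\varepsilon$-close to its mean-field limit, whichever interaction is learned afterwards. We treat bounded interactions with lag frequencies at most $L$ and Fourier coefficients of either sign, Lipschitz series in $\mathbb R^d$, constant non-degenerate noise, and a fixed horizon. A regular grid needs $N>L$. Independent uniform times need order $d/\varepsilon^2+\sqrt L/\varepsilon$. The best weighted schedule needs order $d/\varepsilon^2+\sqrt{L/\varepsilon}$. We prove the last lower bound for every schedule, and attain it with tapered grids whose sampling rates are proportional to distinct primes.

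## 1 INTRODUCTION

Park & Kong (2026) attach a diffusion to each past observation of a sequence and couple the diffusions through a graphon that depends on the lag between observation times. Seasonality enters through a *cosinusoidal graphon* with learned Fourier coefficients. Their Proposition 4.1 compares $N$ sampled predictors with the continuum for a given neural agent, and the frequencies of the graphon do not appear in the bound. Observation times, however, are usually recorded before training, so a graphon with many modes can fit the particular lags that were recorded. This raises a question: *How many seasonal frequencies can $N$ observations support, and when should the observations be taken?*

A regular grid aliases at frequency $N$. Irregular times can produce about $N^2$ different lags, which leaves room for a large improvement. We make two contributions:

- We prove that every schedule has worst-case forecast error at least of order $\min(1,L/N^2)$, where $L$ is the highest frequency. For independent uniform times the bound rises to $\min(1,\sqrt L/N)$.
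- We match both bounds up to logarithms and the Brownian error $\sqrt{d/N}$. The upper bounds need no continuity or capacity assumption on how the agent depends on time and state.

| Observation times | Observations needed for error $\varepsilon$ |
|---|---|
| Regular grid | more than $L$ |
| Independent uniform, equal weights | $\tilde\Theta(d\varepsilon^{-2}+\sqrt L/\varepsilon)$ |
| Best weighted schedule | $\tilde\Theta(d\varepsilon^{-2}+\sqrt{L/\varepsilon})$ |

Table 1: Worst-case sampling complexity for small $\varepsilon$, in the setting below. The tilde hides powers of $\log(1/\varepsilon)$ only.

For fixed $d$, and up to logarithms, the rate $N^{-1/2}$ therefore lasts until $L\approx N$ with random times and until $L\approx N^{3/2}$ with the best schedule. Once $L\ge N^2$, the worst-case error is bounded below for every schedule.

**Problem Setup.** The observation window is $[0,1]$, with the uniform label law $\lambda$. The observed series $y:[0,1]\to\mathbb R^d$ is $\ell$-Lipschitz. The horizon $T$ and noise level $\sigma>0$ are fixed, and the dynamics run in continuous time. Constants $c,C>0$ depend only on $(T,\sigma,\ell)$, and never on $N$, $L$ or $d$.

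## 2 BAND-LIMITED MEAN-FIELD PREDICTORS

This section defines the agents, the two forecasts, and the error between them. We write $\nu[f]=\int f\,d\nu$.

**Definition 2.1.** *(Agents of Bandwidth $L$) For an integer $L\ge1$, let $\mathbb A_L$ consist of the Borel maps $\Gamma_t(\tau,x,z)\in\mathbb R^d$, with $t\le T$, $\tau\in\mathbb R$ and $x,z\in\mathbb R^d$, that satisfy $|\Gamma|\le1$ and the following condition. For each $(t,x,z)$, the function $\tau\mapsto\Gamma_t(\tau,x,z)$ is a finite linear combination of $\cos2\pi\xi\tau$ and $\sin2\pi\xi\tau$ with real $|\xi|\le L$.*

**Definition 2.2.** *(Forecasts) The mean-field predictors solve*

$$dX_u=F_u(t,X_u)dt+\sigma dB_u,\qquad F_u(t,x)=\int\nu_v(t)\big[\Gamma_t(|u-v|,x,\cdot)\big]\lambda(dv),\tag{1}$$

*where $X_u(0)=y_u$ and $\nu_u(t)=\mathbf{Law}(X_u(t))$. A schedule is a list of times $u_1,\dots,u_N\in[0,1]$ with weights $m_i>0$ summing to one, written $\mu=\sum_im_i\delta_{u_i}$. Its sampled predictors solve*

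$$dX_i^N=\sum_jm_j\Gamma_t(|u_i-u_j|,X_i^N,X_j^N)dt+\sigma dB_i,\qquad X_i^N(0)=y_{u_i},\tag{2}$$

*with independent Brownian motions. The forecasts are $\Lambda_t=\int\mathbb EX_u(t)\lambda(du)$ and $\Lambda_t^N=\sum_im_iX_i^N(t)$. The sampling error is*

$$\mathcal E_L(\mu,y)=\sup_{\Gamma\in\mathbb A_L}\ \sup_{t\le T}\ \mathbb E|\Lambda_t^N-\Lambda_t|.$$

*(A) The agents.* After normalization, the cosinusoidal model of Park & Kong is the case

$$\Gamma_t(\tau,x,z)=b(t,x,\alpha)+H(\alpha)W_\alpha(\tau)\frac{x-z}{|x-z|},\qquad\alpha=\alpha(t,x),$$

with $0/0=0$. Every Fourier coefficient may depend on time and state. Their text writes these coefficients as positive and lists a few low frequencies. We let the bandwidth grow and allow either sign, and the lower bounds (a) and (b) below use this freedom. As in their Definition 2.1, the agent does not receive the label $u$. Their implementation does supply it, and our upper bounds do not cover that variant.

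*(B) The error.* The supremum is taken after the schedule is fixed, so it covers any training procedure. The expectation is over the Brownian motions only. Averages over a random schedule are written $\mathbb E_\mu$.

## 3 LOWER BOUNDS FOR TRAINED PREDICTORS

The hard agents act on the first coordinate only:

$$\Gamma_t(\tau,x,z)=\kappa\,w(\tau)H(x_1)\operatorname{sign}(x_1-z_1)\,e_1,\qquad w(\tau)=\sum_{l=1}^Lw_l\cos2\pi l\tau.\tag{3}$$

Here $|\kappa|\le1$, $\|w\|_\infty\le1$ and $H(x)=(1+e^{-x})^{-1}$. For $d=1$, this is a cosinusoidal graphon with the unit-vector interaction and a sigmoid gain.

**Proposition 3.1.** *(Sampling Lower Bounds) Let $y\equiv0$. The following hold even if the supremum is restricted to the agents in Eq (3).*

*(a) Every schedule of size $N$ satisfies*
$$\mathcal E_L(\mu,0)\ge c\big(\sqrt{d/N}+\min(1,L/N^2)\big).$$

*(b) Independent uniform times with equal weights satisfy*
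$$\mathbb E_\mu\mathcal E_L(\mu,0)\ge c\big(\sqrt{d/N}+\min(1,\sqrt L/N)\big).$$

*(c) If $u_i=i/N$ and $L\ge N$, then $\mathcal E_L(\mu,0)\ge c$ for any weights.*

All the agents in Eq (3) have mean-field forecast zero on this series. Any progress they make towards a nonzero target is thus an artifact of sampling. The artifact is governed by the sampled degrees $q_i=\sum_jm_jw(u_i-u_j)$: the forecast responds to their mean at first order and to their mean square at second order. A careful schedule can make the mean small. For $20N\le L\le N^2$, no schedule can keep the mean square below order $L/N^2$ for all $w$.

Wasserstein distances dominate the distance between means, so the same lower bounds hold for the empirical law of the predictors. In particular, no bandwidth-free version of Proposition 4.1 of Park & Kong holds uniformly over these agents.

## 4 SAMPLING AT PRIME RATES

In this section we construct a schedule that attains Proposition 3.1(a) up to logarithms. Fix an integer $n$ above a large absolute constant, and put $r=\lceil\log n\rceil$. Let

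$$\chi(x)=c_r\Big(\frac{\sin(\pi x/r)}{\pi x/r}\Big)^{2r},\qquad Q=\max\big\{\sqrt{L/n},\ dn,\ C_1n\log n\big\},$$

where $c_r$ makes $\int\chi=1$. By Chebyshev's estimate, $[Q,2Q]$ contains at least $n$ primes when the absolute constant $C_1$ is large.

**Definition 4.1.** *(Prime-Rate Schedule) For $b=r,\dots,n-r$, choose distinct primes $p_b\in[Q,2Q]$ and set*

$$P_b=3np_b,\qquad O_b=\Big[\frac{b-r}n,\frac{b+r}n\Big],\qquad\mu_b=\frac n{P_b}\sum_{a\in\mathbb Z}\chi\Big(\frac{na}{P_b}-b\Big)\delta_{a/P_b}.$$

*The schedule $\mu$ is $\mu'=\frac1n\sum_b\mu_b|_{O_b}$, normalized to mass one. Coinciding times from different blocks count separately.*

**Proposition 4.2.** *(Near-Optimal Sampling Complexity) The prime-rate schedule has $N\le13rnQ$, and $\mathcal E_L(\mu,y)\le C(\log n)/n$ for every $\ell$-Lipschitz $y$. Hence error $\varepsilon\le1/2$ is achieved with*

$$N\le C\big(d\varepsilon^{-2}+\sqrt{L/\varepsilon}\big)\log^4(1/\varepsilon).$$

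Block $b$ aliases only the frequencies near multiples of $P_b$. The primes keep these sets disjoint below frequency $2L$. As a result, the aliasing error sent by one block averages to zero over any other block, and the total aliasing energy is of order $1/n$. The bound on a typical predictor's drift error is only $n^{-1/2}$. A second-order stability argument shows that the forecast pays its square, up to a logarithm.

**Proposition 4.3.** *(Random Sampling) For a fixed $\ell$-Lipschitz $y$, independent uniform times with equal weights satisfy*

$$\mathbb E_\mu\mathcal E_L(\mu,y)\le C\Big(\sqrt{\frac{d+\log L}N}+\frac{\sqrt L}N\Big).$$

Table 1 follows from the three propositions and the inequality $\varepsilon^{-2}\log L\le4\varepsilon^{-2}\log(1/\varepsilon)+4\sqrt L/\varepsilon$. For example, take $L\approx\varepsilon^{-3}$ and fixed $d$. Up to logarithms, a grid needs at least $\varepsilon^{-3}$ observations, random times need $\varepsilon^{-5/2}$, and prime rates need $\varepsilon^{-2}$.

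## 5 RELATED WORK

**Graphon Particle Systems.** Bayraktar, Chakraborty & Wu (2023) prove mean-square error $O(1/N)$ on the regular grid for a fixed Lipschitz graphon and Lipschitz coefficients. Bayraktar & Wu (2023) give concentration bounds. By Proposition 3.1(c), uniform guarantees on that grid must stop at $L=N$. Jabin, Poyato & Soler (2025) separate the approximation of particles by independent ones from the passage to a continuum, and we use the same separation. Lacker (2023) and Lacker, Yeung & Zhou (2024) obtain sharp bounds for the first step, and Lemma A.2 is their argument. Our contribution concerns the second step. We know of no earlier matching bounds for it that are uniform over band-limited graphons and optimized over the labels.

**Sparse Sampling of Lags.** Sparse rulers (Moffet, 1968) and coprime samplers (Vaidyanathan & Pal, 2011) realize order $N^2$ lags with $N$ points, and the idea of coprime rates comes from that literature. Eldar et al. (2020) prove sample complexity bounds for Toeplitz covariance estimation with rulers. There each lag can be reweighted separately. Here the weights belong to observations, the lags must be balanced throughout the window, and errors feed back through nonlinear dynamics. The irregularity estimate behind Proposition 3.1(a) is in the spirit of Erdős & Fuchs (1956).

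## 6 CONCLUSION

For bounded agents of bandwidth $L$ on Lipschitz series, with fixed noise and horizon, the sampling complexity of mean-field predictors is $d\varepsilon^{-2}+\sqrt{L/\varepsilon}$ up to powers of $\log(1/\varepsilon)$. At large bandwidth, both regular and independent sampling are polynomially suboptimal. We have not determined the exact logarithmic factor, or whether equal weights can attain the same rate.

# A APPENDIX

## A.1 NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $\Vert\nu\Vert$ | Total variation norm, equal to $1$ for a probability measure |
| $\hat\nu(\xi)$ | $\int e^{-2\pi i\xi u}\nu(du)$ |
| $\tilde\nu_u,\tilde F_u$ | Laws and drifts of Eq (1) with $\mu$ in place of $\lambda$ |
| $\tilde\Lambda_t$ | Mean of $\int\tilde\nu_u(t)\mu(du)$ |
| $\Delta_u$ | $\tilde\nu_u-\nu_u$ |
| $\eta$ | $\mu-\lambda$ |
| $m_*$ | $\max_im_i$ |
| $S_t\phi(x)$ | $\mathbb E\phi(x+\sigma B_t)$ |

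Time arguments are omitted when they are clear. Our bounds for random schedules use measurable majorants and minorants, so they hold for both outer and inner expectations.

## A.2 MATHEMATICAL BACKGROUND

**Well-posedness.** Girsanov's theorem gives Eq (2) a unique weak solution, and does the same for Eq (1) with frozen laws. By Pinsker's inequality, the resulting map $\Phi$ on path laws satisfies

$$\sup_u\|\Phi(\nu)_u-\Phi(\nu')_u\|_{[0,t]}^2\le\sigma^{-2}\int_0^t\sup_u\|\nu_u-\nu_u'\|_{[0,s]}^2ds.$$

It therefore has a unique fixed point, for any label law (cf. Lacker, 2018).

**Duhamel's Formula.** If $\nu(t)$ is the law of a diffusion started at $x$ with bounded drift $F$ and noise $\sigma$, then for bounded measurable $\phi$,

$$\nu(t)[\phi]=S_t\phi(x)+\int_0^t\nu(s)[F\cdot\nabla S_{t-s}\phi]ds,\qquad|\nabla S_t\phi|\le\frac{\|\phi\|_\infty}{\sigma\sqrt t}.\tag{4}$$

**Singular Grönwall Inequality** (Henry, 1981, Lemma 7.1.1). Let $g\ge0$ be bounded and $a\ge0$ integrable on $[0,T]$. If $g(t)\le a(t)+C\int_0^t(t-s)^{-1/2}g(s)ds$, then $g(t)\le a(t)+C'\int_0^t(t-s)^{-1/2}a(s)ds$. In particular, $\int_0^Tg\le C''\int_0^Ta$.

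**Relative Entropy.** Let $\mathcal H$ be the relative entropy of $\nu'$ with respect to $\nu$. Pinsker's inequality reads $\|\nu'-\nu\|^2\le2\mathcal H$. The variational inequality $\nu'[f]\le\mathcal H+\log\nu[e^f]$, applied to $\pm f$, gives

$$|(\nu'-\nu)[f]|\le\mathcal H+C\nu[f^2]\qquad\text{when }|f|\le4.\tag{5}$$

**Grothendieck's Inequality** (see Alon & Naor, 2006). For a real matrix $(a_{ik})$ and Euclidean vectors $|\gamma_k|\le1$,

$$\sum_i\Big|\sum_ka_{ik}\gamma_k\Big|\le2\sup_{w_k\in[-1,1]}\sum_i\Big|\sum_ka_{ik}w_k\Big|.$$

## A.3 PROOFS

### A.3.1 REDUCTION TO A QUADRATURE PROBLEM

We first show that the mean-field laws are regular in the label, at any bandwidth.

**Lemma A.1.** *(Label Regularity) There is a function $K=K(t)=C/\sqrt t\ge1$ on $(0,T]$ such that*

$$\|\nu_u-\nu_{u'}\|\le K|u-u'|,\qquad\|F_u-F_{u'}\|_\infty\le3K|u-u'|.$$

*For finitely many labels in an interval of length $a$, the laws $\nu_u$ are dominated by one measure of mass at most $1+Ka$.*

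*Proof.* Fix $h>0$. Put $g_u(t)=\|\nu_{u+h}(t)-\nu_u(t)\|$ and $\bar g=\int_0^{1-h}g_v\,dv$. Substituting $v\mapsto v+h$ in $F_{u+h}$ restores the lag $|u-v|$, so

$$\|F_{u+h}-F_u\|_\infty\le\bar g+2h.\tag{6}$$

By Eq (4),

$$g_u(t)\le\frac{\ell h}{\sigma\sqrt t}+\int_0^t\frac{g_u(s)+\bar g(s)+2h}{\sigma\sqrt{t-s}}ds.$$

Integrating in $u$ and applying Grönwall gives $\bar g\le Ch/\sqrt t$. Inserting this bound and applying Grönwall again gives $g_u\le Ch/\sqrt t$. Eq (6) then bounds the drifts. For labels $v_1<\dots<v_k$, the measure $\nu_{v_1}+\sum_j|\nu_{v_{j+1}}-\nu_{v_j}|$ dominates every $\nu_{v_j}$. $\square$

**Lemma A.2.** *(Particle Error) For every schedule and every $t\le T$,*

$$|\mathbb E\Lambda_t^N-\tilde\Lambda_t|\le Cm_*,\qquad\mathbb E|\Lambda_t^N-\tilde\Lambda_t|\le C\sqrt{dm_*}.$$

*Proof.* We use the hierarchy of Lacker, Yeung & Zhou (2024). For a set $A$ of $k$ indices, let $\mathcal H_A(t)$ be the relative entropy of the paths $(X_i^N)_{i\in A}$ on $[0,t]$ with respect to the product of the path laws $\tilde\nu_{u_i}$. In the filtration of these paths, each drift is replaced by its conditional expectation.

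Compare this drift with $\tilde F_{u_i}$ term by term. The terms $j\in A$ contribute at most $2km_*$. For $j\notin A$, Pinsker's inequality and the chain rule bound the mean square of the unweighted $j$-th term by $2(\mathcal H_{A\cup j}-\mathcal H_A)$. Girsanov's formula and Jensen's inequality give

$$\mathcal H_A'\le\frac k{\sigma^2}\Big(4k^2m_*^2+2\sum_{j\notin A}m_j(\mathcal H_{A\cup j}-\mathcal H_A)\Big).$$

Since $(k+1)^3-k^3\le7k^2$, the functions $m_*^2k^3e^{18t/\sigma^2}$ satisfy the reverse inequality. By downward induction on $k$, they bound $\mathcal H_A$. Thus the joint law of any four or fewer predictors is within $Cm_*$ of the product law in total variation.

Let $\zeta_{ij}$ be $\Gamma(|u_i-u_j|,X_i^N,X_j^N)$ minus the integral of the same function under $\tilde\nu_{u_i}\otimes\tilde\nu_{u_j}$. Then

$$\Lambda_t^N-\tilde\Lambda_t=\sigma\sum_im_iB_i(t)+\int_0^t\sum_{i,j}m_im_j\zeta_{ij}\,ds.$$

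For distinct indices, $\mathbb E\zeta_{ij}$ and $\mathbb E[\zeta_{ij}\cdot\zeta_{i'j'}]$ are $O(m_*)$. Tuples with a repeated index have total weight at most $6m_*$. So the double sum has mean and mean square $O(m_*)$. The Brownian term is centered with mean square at most $\sigma^2Tdm_*$. $\square$

Next write $\tilde F_u-F_u=D_u+R_u$, where

$$D_u(x)=\int\nu_v[\Gamma(|u-v|,x,\cdot)]\eta(dv),\qquad R_u(x)=\int\Delta_v[\Gamma(|u-v|,x,\cdot)]\mu(dv).$$

The difference of the two probability currents is the vector measure

$$\mathbf J_u=\tilde F_u\tilde\nu_u-F_u\nu_u=F_u\Delta_u+D_u\nu_u+R_u\nu_u+(D_u+R_u)\Delta_u.\tag{7}$$

By Eq (4),

$$\Delta_u(t)[\phi]=\int_0^t\mathbf J_u(s)[\nabla S_{t-s}\phi]\,ds.\tag{8}$$

The map $u\mapsto\mathbb EX_u(t)=y_u+\int_0^t\nu_u[F_u]ds$ is $C$-Lipschitz by Lemma A.1. With Lemma A.2, this gives

$$\sup_t\mathbb E|\Lambda_t^N-\Lambda_t|\le C\sqrt{dm_*}+C\mathcal W_1(\mu,\lambda)+\int_0^T\Big|\int\mathbf J_u(\mathbb R^d)\mu(du)\Big|dt,\tag{9}$$

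where $\mathcal W_1$ is the 1-Wasserstein distance.

### A.3.2 PROOF OF PROPOSITION 3.1

Write $\mathcal E$ for the error over the agents in Eq (3). The proof has four steps.

**1. The noise floor.** Taking $\kappa=0$ gives

$$\mathcal E\ge c\sqrt d\Big(\sum_im_i^2\Big)^{1/2}\ge c\sqrt d\max(N^{-1/2},m_*).\tag{10}$$

The first coordinates form a closed system, so we take $d=1$ from now on.

**2. Expansion of the forecast.** For a profile $w$ as in Eq (3), put

$$q_i=\sum_jm_jw(u_i-u_j),\qquad\bar q=\sum_im_iq_i,\qquad\|q\|^2=\sum_im_iq_i^2.$$

We claim that

$$\mathcal E\ge c\,(|\bar q|+\|q\|^2).\tag{11}$$

The profile is even and $1$-periodic with mean zero, so $\int_0^1w(|u-v|)dv=0$. Hence Eq (1) is solved by $F_u=0$ and $\nu_u(t)=\nu(t):=\mathcal N(0,\sigma^2t)$, and $\Lambda_t=0$.

Let $\psi(x,z)=H(x)\operatorname{sign}(x-z)$ and $g_t(x)=\nu(t)[\operatorname{sign}(x-\cdot)]$. Indexing by $i$ in place of $u_i$, we have

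$$\tilde F_i=\kappa q_iHg_t+R_i,\qquad|R_i|\le|\kappa|\sum_jm_j\|\Delta_j\|.$$

Apply Eq (8) and Grönwall, first to $\sum_jm_j\|\Delta_j\|$ and then to each $i$. This yields $\|\Delta_i\|\le C|\kappa|(|q_i|+\|q\|)$. Substituting back into Eq (8), for $|\phi|\le1$,

$$\Delta_i(t)[\phi]=\kappa q_i\int_0^t\nu(s)[Hg_s(S_{t-s}\phi)']ds+O\big(\kappa^2(|q_i|+\|q\|)\big).\tag{12}$$

The forecast is

$$\tilde\Lambda_T=\kappa\int_0^T\sum_{i,j}m_im_jw(u_i-u_j)\,\big((\nu+\Delta_i)\otimes(\nu+\Delta_j)\big)[\psi]\,dt.$$

Since $w$ is even, the terms of the sum that are linear in $\Delta$ add up to $\sum_im_iq_i\Delta_i[k_t]$, where

$$k_t(x)=\nu(t)[\psi(x,\cdot)+\psi(\cdot,x)]=\int|H(x)-H(z)|\,\nu(t)(dz).$$

The terms quadratic in $\Delta$ add up to $O(\kappa^2\|q\|^2)$. By Eq (12),

$$\tilde\Lambda_T=c_1\kappa\bar q+c_2\kappa^2\|q\|^2+O(|\kappa|^3\|q\|^2),$$

$$c_1=\frac12\int_0^T\nu(t)[k_t]dt,\qquad c_2=\int_0^T\!\!\int_0^t\nu(s)[Hg_sS_{t-s}k_t']\,ds\,dt.$$

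Clearly $c_1>0$. The functions $g_s$ and $k_t'=H'g_t$ are odd and positive on $(0,\infty)$, and the heat semigroup preserves this property. As $H>0$, it follows that $c_2>0$.

Fix $|\kappa|$ so small that the remainder is at most $c_2\kappa^2\|q\|^2/2$, and choose its sign so that $\kappa\bar q\ge0$. Lemma A.2 gives $\mathcal E\ge c(|\bar q|+\|q\|^2)-Cm_*$. Eq (10) gives $m_*\le C\mathcal E$, and Eq (11) follows.

For part (c), take $w(\tau)=\cos2\pi N\tau$, so that every $q_i=1$.

**3. Arbitrary schedules.** If $L<20N$, part (a) follows from Eq (10). Assume $L\ge20N$, and work on the circle $\mathbb R/\mathbb Z$. Let $M=L+1$, and let $\mathsf F(\tau)=M^{-1}(\sin\pi M\tau/\sin\pi\tau)^2$ be the Fejér kernel. It is a probability density of degree $L$, and $\mathsf F\ge2M/5$ on $|\tau|\le1/(2M)$. Define the even densities

$$\rho_i(\tau)=\frac12\sum_jm_j\big(\mathsf F(\tau-u_i+u_j)+\mathsf F(\tau+u_i-u_j)\big),\qquad\bar\rho=\sum_im_i\rho_i.$$

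For any even $a$ with $|a|\le1$, the profile $w=\frac12(\mathsf F*a-\int a)$ is allowed in Eq (3), and

$$q_i=\frac12\int a\,(\rho_i-1).\tag{13}$$

Let

$$\delta=\max_{s\in\{\pm1\}^N}\int\Big|\sum_is_im_i(\rho_i-1)\Big|.$$

Taking $a$ to be the sign of the maximizing sum gives a profile with $\|q\|\ge\delta/2$. Constant signs give $\int|\bar\rho-1|\le\delta$. Random signs and Khintchine's inequality give

$$\int\Big(\sum_im_i^2(\rho_i-1)^2\Big)^{1/2}\le\sqrt2\,\delta.\tag{14}$$

The set $I=\{i:m_i\ge1/(2N)\}$ has weight at least $1/2$. Let $E_i$ consist of the points within $1/(2M)$ of $\pm(u_i-u_j)$ for some $j\in I$. Then $\rho_i\ge M/(10N)\ge2$ on $E_i$, and $\int_{E_i}\rho_i\ge1/5$. Therefore $\vartheta=\sum_{i\in I}m_i\rho_i\mathbf 1_{E_i}$ satisfies

$$\int\vartheta\ge\frac1{10},\qquad\sum_im_i^2(\rho_i-1)^2\ge\frac14\sum_{i\in I}(m_i\rho_i)^2\mathbf 1_{E_i}\ge\frac M{80N^2}\vartheta.$$

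Since $0\le\vartheta\le\bar\rho$, we have $\sqrt\vartheta\ge\min(\vartheta,1)\ge\vartheta-|\bar\rho-1|$. Eq (14) now gives

$$\sqrt2\,\delta\ge\frac{\sqrt M}{\sqrt{80}\,N}\Big(\frac1{10}-\delta\Big).$$

Hence $\delta\ge c\min(1,\sqrt L/N)$. Eqs (10) and (11) prove part (a).

**4. Independent times.** By Eq (10) and monotonicity in $L$, we may assume $6\le N\le L\le N^2$. Fix $\tau$ and put

$$h(s)=\tfrac12\big(\mathsf F(\tau-s)+\mathsf F(\tau+s)\big)-1,\qquad U=\sum_{i<j}h(u_i-u_j).$$

The function $h$ is even with mean zero, and $\|h\|_\infty\le M$. Since $\mathsf F\ge0$ and $2M/3\le\|\mathsf F\|_2^2\le M$, we have $M/6\le\|h\|_2^2\le M$. Distinct summands are orthogonal, so $\mathbb E_\mu U^2\ge cN^2M$.

Each term of $U^4$ corresponds to a multigraph with four edges, and its expectation vanishes if some vertex has degree one. A quadruple edge contributes at most $M^3$. The other possibilities are two double edges, a triangle with one doubled edge, and a four-cycle. Each contributes at most $M^2$, because $\|h*h\|_\infty\le\|h\|_2^2$. Thus

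$$\mathbb E_\mu U^4\le C(N^2M^3+N^4M^2)\le CN^4M^2.$$

By Hölder's inequality, $\mathbb E_\mu|U|\ge(\mathbb E_\mu U^2)^{3/2}(\mathbb E_\mu U^4)^{-1/2}\ge cN\sqrt L$.

Now $\bar\rho(\tau)-1=2U/N^2+(\mathsf F(\tau)-1)/N$. Taking $a=\operatorname{sign}(\bar\rho-1)$ in Eq (13) gives $\mathbb E_\mu\bar q\ge c\sqrt L/N-1/N$. Eqs (10) and (11) prove part (b). $\square$

### A.3.3 PROOF OF PROPOSITION 4.2

The proof has five steps. Sums over blocks run from $r$ to $n-r$.

**1. Size and truncation.** The function $\hat\chi$ is continuous and vanishes for $|\xi|\ge1$. Using $\sin x/x\ge1-x^2/6$ to bound the normalizing integral over $[-1/2,1/2]$ gives $c_r\le2$. Hence $\chi\le2$, and $\chi(x)\le2\pi^{-2r}(r/x)^2$ for $|x|\ge r$.

Let $\lambda_b(du)=n\chi(nu-b)du$ on $\mathbb R$, and $\eta_b=\mu_b-\lambda_b$. Poisson summation gives $\sum_{k\in\mathbb Z}\chi(x-k)=1$ and

$$\hat\eta_b(\xi)=\sum_{h\ne0}\hat\lambda_b(\xi-hP_b),\qquad\hat\lambda_b(\xi)=0\text{ for }|\xi|\ge n.\tag{15}$$

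In particular, $\mu_b$ is a probability measure and $|\hat\eta_b|\le1$. Both $\mu_b$ and $\lambda_b$ put mass at most $4(r+1)\pi^{-2r}\le1/n$ outside $O_b$. With $\lambda'=\frac1n\sum_b\lambda_b|_{O_b}$, it follows that

$$\lambda'\le\lambda,\qquad\mu\le2\mu',\qquad\|\mu-\mu'\|+\|\lambda-\lambda'\|\le6r/n.\tag{16}$$

Each $O_b$ has length $2r/n$, so $\mathcal W_1(\mu,\lambda)\le Cr/n$. It contains at most $12rQ+1$ points of its grid, so $N\le13rnQ$. Finally, $m_*\le4/\min_bP_b\le2/(dn^2)$.

**2. Separation of the aliases.** Let $b\ne b'$ and $|\xi|\le2L$. We claim that

$$\operatorname{dist}(\xi,P_{b'}\mathbb Z)<2n\quad\Longrightarrow\quad\hat\eta_b(\xi)=0.\tag{17}$$

Otherwise $|\xi-hP_b|<n$ with $h\ne0$, and $|\xi-h'P_{b'}|<2n$. The numbers $hP_b$ and $h'P_{b'}$ are multiples of $3n$, so they are equal. Then $p_{b'}$ divides $h$, and $|\xi|>3nQ^2-n\ge2L$, a contradiction.

Let $\gamma$ be an $\mathbb R^d$-valued trigonometric sum with frequencies in $[-L,L]$ and $|\gamma|\le1$. The frequencies of $\gamma*\eta_{b'}$ lie at distance less than $n$ from nonzero multiples of $P_{b'}$, so its $\lambda_b$-integral is zero. By Eq (17), $\eta_b$ annihilates both this function and its squared norm. Hence, for $b\ne b'$,

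$$\int\gamma*\eta_{b'}\,d\mu_b=0,\qquad\int|\gamma*\eta_{b'}|^2d\mu_b=\int|\gamma*\eta_{b'}|^2d\lambda_b.\tag{18}$$

To sum the energies, let $\theta(\tau)=\sin\tau/\tau$. The function $\theta\gamma$ lies in $L^2(\mathbb R)$ and has spectrum in $[-2L,2L]$. On that interval, at most one $\hat\eta_b(\xi)$ is nonzero at each $\xi$, by Eq (17). Plancherel's theorem gives $\sum_b\|(\theta\gamma)*\eta_b\|_2^2\le\pi$. By Step 1,

$$\big((\theta\gamma)*\eta_b\big)(u)=\theta(u-b/n)\,(\gamma*\eta_b)(u)+O(r/n).$$

Since $\theta\ge1/2$ on $[-1,1]$, we obtain $\sum_b\int_0^1|\gamma*\eta_b|^2du\le C+Cr^2/n\le C$. Eq (18) and $\lambda'\le\lambda$ then give

$$\frac1{n^2}\sum_{b\ne b'}\int|\gamma*\eta_{b'}|^2d\mu_b\le\frac1n\sum_{b'}\int_0^1|\gamma*\eta_{b'}|^2du+\frac4n\le\frac Cn.\tag{19}$$

**3. Consistency.** Call a family $(f_u)_{u\in[0,1]}$ of scalar or vector functions on $\mathbb R^d$ *admissible at time $t$* if

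$$\|f_u\|_\infty\le1,\qquad\|f_u-f_{u'}\|_\infty\le K(t)|u-u'|.$$

For an admissible vector family, define the transposed defect

$$D_u^*(x)=\int\nu_v[f_v\cdot\Gamma(|u-v|,\cdot,x)]\eta(dv).$$

With $\beta(t)=\min(1,K(t)^2/n)$, we claim that

$$\Big|\int\nu_u[f_u\cdot D_u]\mu(du)\Big|\le\frac{CKr}n,\qquad\int\nu_u\big[|D_u|^2+|D_u^*|^2\big]\mu(du)\le C\beta.\tag{20}$$

Put $\gamma^\pm_{x,z}(\tau)=\Gamma_t(\pm\tau,x,z)$. For $u\in O_b$, uniformly in $x$,

$$D_u(x)=\frac1n\sum_{b':|b'-b|>2r}\int(\gamma^\pm_{x,z}*\eta_{b'})(u)\,\nu_{b'/n}(dz)+O(Kr/n),\tag{21}$$

where the sign is that of $b-b'$. This follows from four replacements:

- Replace $\eta$ by $\mu'-\lambda'$, at cost $O(r/n)$ by Eq (16).
- Discard the blocks with $|b'-b|\le2r$, at cost $O(r/n)$. On each remaining block, $u-v$ has the sign of $b-b'$.
- Replace $\nu_v$ by $\nu_{b'/n}$ on $O_{b'}$, at cost $O(Kr/n)$ by Lemma A.1.
- Restore the tails of $\eta_{b'}$, at cost $O(1/n)$.

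Eq (21) also holds for $D_u^*(x)$, with the integrand $f_{b'/n}(z)\cdot(\gamma^\pm_{z,x}*\eta_{b'})(u)$.

For the first bound in Eq (20), replace $\mu$ by $\mu'$ and insert Eq (21). Then replace $f_u\nu_u$ by $f_{b/n}\nu_{b/n}$ on $O_b$, and restore the tails of $\mu_b$. The total cost is $O(Kr/n)$. What remains is zero by Eq (18).

For the second bound, Lemma A.1 gives a measure $\bar\nu$ of mass at most $2K$ that dominates $\nu_u$ at every observation time and block center. By Cauchy–Schwarz, the squared norm of the main term in Eq (21) is at most

$$\frac1n\sum_\pm\sum_{b'\ne b}\int|(\gamma^\pm_{x,z}*\eta_{b'})(u)|^2\,\bar\nu(dz).$$

Integrate using $\nu_u\le\bar\nu$ and $\mu\le2\mu'$, and apply Eq (19) for each fixed $(x,z)$. Including the remainder in Eq (21), the result is at most $CK^2/n+C(Kr/n)^2\le CK^2/n$. The same argument applies to $D^*$. Since also $|D|,|D^*|\le2$, Eq (20) follows.

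**4. Entropy of individual predictors.** Let $\mathcal H_u(t)$ be the relative entropy of the path law $\tilde\nu_u$ with respect to $\nu_u$ on $[0,t]$. It bounds the relative entropy of the time-$t$ marginals. Put $\mathsf h=\int\mathcal H_u\,\mu(du)$. Pinsker's inequality gives

$$\|R_u\|_\infty\le\int\|\Delta_v\|\mu(dv)\le\sqrt{2\mathsf h}.\tag{22}$$

Girsanov's formula gives $\mathcal H_u'=\tilde\nu_u[|D_u+R_u|^2]/(2\sigma^2)$. Eq (5) gives $\tilde\nu_u[|D_u|^2]\le\mathcal H_u+C\nu_u[|D_u|^2]$. Hence $\mathsf h'\le C(\mathsf h+\beta)$, and

$$\mathsf h(T)\le C\int_0^T\beta\,dt\le Cr/n.\tag{23}$$

**5. Error of the coalition.** Define

$$\mathsf e(t)=\sup\Big\{\Big|\int\Delta_u(t)[\phi_u]\mu(du)\Big|:\phi\text{ scalar and admissible at time }t\Big\}.$$

Let $f$ be an admissible vector family. We test the four terms of Eq (7) against $f_u$ and integrate over $\mu$.

(I) By Lemma A.1, $(f_u\cdot F_u)/4$ is admissible. The first term is at most $4\mathsf e$.

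(II) The second term is at most $CKr/n$, by Eq (20).

(III) By Fubini, the third term equals $\int\Delta_u[\Psi_u+D_u^*]\mu(du)$, where

$$\Psi_u(x)=\int_0^1\nu_v[f_v\cdot\Gamma(|u-v|,\cdot,x)]\,dv.$$

The substitution behind Eq (6) shows that $\Psi_u$ is $(2K+2)$-Lipschitz in $u$, so $\Psi/4$ is admissible. By Eqs (5) and (20), the third term is at most $4\mathsf e+\mathsf h+C\beta$.

(IV) In the fourth term, the part with $D_u$ is at most $\mathsf h+C\beta$, by Eqs (5) and (20). The part with $R_u$ is at most $2\mathsf h$, by Eq (22).

Set $a(t)=K(t)r/n+\mathsf h(t)+\beta(t)$, so that $\int_0^Ta\le Cr/n$ by Eq (23). We have shown

$$\Big|\int\mathbf J_u(t)[f_u]\mu(du)\Big|\le C(\mathsf e(t)+a(t)).\tag{24}$$

If $\phi$ is admissible at time $t$, then $\sigma\sqrt{t-s}\,\nabla S_{t-s}\phi_u$ is admissible at every time $s<t$, because $K$ is decreasing. Eqs (8) and (24) give

$$\mathsf e(t)\le C\int_0^t(t-s)^{-1/2}(\mathsf e(s)+a(s))\,ds.$$

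Grönwall yields $\int_0^T\mathsf e\le Cr/n$. Taking $f$ to be a constant unit vector in Eq (24) bounds the last term of Eq (9) by $Cr/n$. Step 1 bounds the other two terms, so $\mathcal E_L(\mu,y)\le Cr/n$.

Finally, $N\le Cr(\sqrt{nL}+dn^2+n^2\log n)$. Choosing $n=\lceil C'\varepsilon^{-1}\log(1/\varepsilon)\rceil$ with $C'$ large completes the proof. $\square$

### A.3.4 PROOF OF PROPOSITION 4.3

Put $\epsilon_M=\sqrt{\log(2M)/N}+\sqrt M/N$. For intervals $I,I'\subset[0,1]$, define

$$Z(I,I')=\sup_\gamma\frac1N\sum_{i:\,u_i\in I}\Big|\int_{I'}\gamma(u_i-v)\eta(dv)\Big|.$$

The supremum is over $2\pi L$-Lipschitz maps $\gamma:[-1,1]\to\mathbb R^d$ with $|\gamma|\le1$. By Bernstein's inequality, these include every $\tau\mapsto\Gamma_t(|\tau|,x,z)$. The proof has two steps.

**1. Discrepancy of random lags.** We show that

$$\mathbb E_\mu Z(I,I')\le C\sqrt{|I|}\,\epsilon_L.\tag{25}$$

Telescoping step approximations gives $\gamma=\sum_{j\ge0}\gamma_j$, where $|\gamma_j|\le C2^{-j}$ and $\gamma_j$ is constant on bins of width $2^{-j}/L$. Also $\sum_j2^{-j}\epsilon_{2^jL}\le C\epsilon_L$. It therefore suffices to prove the bound $C\sqrt{|I|}\epsilon_M$ for functions bounded by one and constant on the bins $V_k=[k/M,(k+1)/M)$, $|k|\le M$. By Grothendieck's inequality, we may take these functions to be scalar. Denote them by $w$, extended by zero outside the bins.

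Write $\eta=\frac1N\sum_j(\delta_{u_j}-\lambda)$. The terms $j=i$ contribute at most $2|I|/N$ in expectation. For the others we use decoupling (de la Peña & Giné, 1999). If $A$ is a uniformly random subset of the indices, then any array satisfies

$$\sum_i\Big|\sum_{j\ne i}h_{ij}\Big|\le4\,\mathbb E_A\sum_{i\in A}\Big|\sum_{j\notin A}h_{ij}\Big|.$$

Fix $A$, and let $\zeta=\frac1N\sum_{j\notin A}(\delta_{u_j}-\lambda)|_{I'}$. This measure is independent of $(u_i)_{i\in A}$. Let $s_i$ be independent signs. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991) give

$$\mathbb E\sup_w\frac1N\sum_{i\in A}\mathbf 1_I(u_i)|(w*\zeta)(u_i)|\le\sqrt{|I|}\,\mathbb E\sup_w\|w*\zeta\|_2+2\sum_k\mathbb E\Big|\frac1N\sum_{i\in A}s_i\mathbf 1_I(u_i)\zeta(u_i-V_k)\Big|.$$

Since $\mathbb E\,\zeta(u-V_k)^2\le1/(NM)$ for every $u$, the last term is at most $6\sqrt{|I|M}/N$.

For the first term, use $\|w\|_2^2\le3$ and $|\hat w(\xi)|\le M/|\xi|$ to get

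$$\|w*\zeta\|_2^2\le3\sup_{|\xi|\le M^2}|\hat\zeta(\xi)|^2+\int_{|\xi|>M^2}\frac{M^2}{\xi^2}|\hat\zeta(\xi)|^2d\xi.$$

The integral has expectation at most $2/N$. Both $\hat\zeta(\xi)$ and $\hat\zeta'(\xi)$ are sums of at most $N$ independent centered terms of size $O(1/N)$. Their $L^p$ norms are thus at most $C\sqrt{p/N}$. On a unit interval, $\sup|\hat\zeta|\le\int(|\hat\zeta|+|\hat\zeta'|)$. The supremum over $|\xi|\le M^2$ therefore has $L^p$ norm at most $C(2M^2)^{1/p}\sqrt{p/N}$. Taking $p=2+\log M$ proves Eq (25).

**2. Propagation.** Let $\mathsf d(t)=\int\nu_u[|D_u|]\mu(du)$. Eq (7) can be written as $\mathbf J_u=\tilde F_u\Delta_u+(D_u+R_u)\nu_u$, so

$$\int\|\mathbf J_u\|\mu(du)\le2\int\|\Delta_u\|\mu(du)+\mathsf d.$$

By Eq (8) and Grönwall, the last term of Eq (9) is at most $C\int_0^T\mathsf d\,dt$.

In the definition of $D_u$, replace $\nu_v$ by

$$\nu_{\lfloor Nv\rfloor/N}=\nu_0+\sum_{k=1}^N\mathbf 1_{\{v\ge k/N\}}\big(\nu_{k/N}-\nu_{(k-1)/N}\big).$$

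This costs at most $2K/N$, and each increment has norm at most $K/N$. Partition $[0,1]$ into $\lceil K\rceil$ equal intervals $I$. By Lemma A.1, the laws $\nu_{u_i}$ with $u_i\in I$ are dominated by one measure of mass at most $2$. Applying the definition of $Z$ for each fixed $(x,z)$ gives

$$\mathsf d(t)\le\frac{2K}N+2\sum_I\Big(Z(I,[0,1])+\frac KN\sum_{k=1}^NZ(I,[k/N,1])\Big).$$

The right-hand side does not depend on the agent. By Eq (25), its expectation is at most $CK^{3/2}\epsilon_L\le Ct^{-3/4}\epsilon_L$, which is integrable on $[0,T]$. Since $m_*=1/N$ and $\mathbb E_\mu\mathcal W_1(\mu,\lambda)\le N^{-1/2}$, Eq (9) completes the proof. $\square$
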